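# When is the convex hull superfluous in the formula for the subdifferential of the conjugate function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper lower semicontinuous function on a Banach space whose conjugate is finite and Mackey-continuous at some point. Correa and Hantoute expressed $\partial f^*(x^*)$ as the sum of a normal cone and the closed convex hull of the weak limits of minimizing nets of $f-x^*$. We prove that the closed convex hull can be deleted, at every $x^*$, if and only if for each $\varepsilon>0$ an $\varepsilon$-minimizer of $f-x^*$ can be chosen as a norm-continuous function of $x^*\in\operatorname{int}(\operatorname{dom}f^*)$. When this holds and the space is reflexive, the chosen points can be exact minimizers for slopes which are perturbed slightly and continuously. We also characterize, by continuous selections, the closed bounded sets with convex weak closure in spaces with the point of continuity property. In Hilbert spaces we obtain a convexity criterion for a closed set to admit continuous near-best approximations.

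**Key words.** Fenchel conjugate, enlarged subdifferential, weak lower semicontinuous hull, continuous selection, point of continuity.

**Mathematics Subject Classification (2020):** 49J52, 49J45, 54C65, 46B22, 41A65.

## 1 Introduction

Conjugation does not distinguish a function from its closed convex hull. For this reason, formulas which recover $\partial f^*$ from a nonconvex function $f$ involve a convexification. This is so for the formula of López and Volle [14], which uses the sets $(\partial_\varepsilon f)^{-1}(x^*)$ of $\varepsilon$-minimizers of $f-x^*$. Correa and Hantoute [3] replaced $\partial_\varepsilon f$ by an enlargement $\partial^*f$ of the Fenchel subdifferential. If $f$ is epi-pointed, that is, if $f^*$ is finite and Mackey-continuous at some point, their result reads

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\,\{(\partial^*f)^{-1}(x^*)\},\tag{1}$$

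where $(\partial^*f)^{-1}(x^*)$ consists of the weak limits of minimizing nets of $f-x^*$.

In infinite dimensions, taking weak limits may already convexify, as it does in scalar problems of the calculus of variations. We therefore ask which functions satisfy

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+(\partial^*f)^{-1}(x^*)\quad\text{for all }x^*\in X^*.\tag{2}$$

The closest earlier results concern weakly lower semicontinuous functions whose linear perturbations have convex sets of minimizers, or unique minimizers; see [4, 15, 16]. Applied to the weak lower semicontinuous hull $\operatorname{cl}^wf$, the work of Correa, Hantoute and Pérez-Aros [4] essentially identifies (2) with the equality $f^{**}=(\operatorname{cl}^wf)\,\Box\,\sigma_{\operatorname{dom}f^*}$. This is a condition on the relaxed function.

Our aim is a criterion on $f$ itself, in the norm topology. We show (Theorem 6) that, for a proper, norm-lower semicontinuous, epi-pointed function on a Banach space, (2) is equivalent to the following property:

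$$\text{for each }\varepsilon>0,\ (\partial_\varepsilon f)^{-1}\text{ has a norm-continuous selection on }\operatorname{int}(\operatorname{dom}f^*).\tag{3}$$

That (3) implies (2) follows from a fixed point argument, of a kind familiar in approximation theory. The main work is the converse. The sets $(\partial_\varepsilon f)^{-1}(x^*)$ need not be convex, so their points cannot be averaged. Nor do we assume decomposability, which replaces convexity in the selection theorems of Fryszkowski [9] and Bressan and Colombo [2].

In reflexive spaces, (2) also yields a parametric form of Stegall's principle [17]: after a small continuous change of the slope, the minimum is attained at a point which moves continuously (Theorem 5). The parametric principles of [8, 10] treat more general families, but assume that the functions being minimized are convex.

As an illustration, take a nonempty closed subset $C$ of a Hilbert space, as in [3, Example 4]. Kainen, Kůrková and Vogt [12] showed that, for boundedly compact $C$, the existence of arbitrarily accurate continuous near-best approximations forces uniqueness of nearest points. Tsar'kov [18, 19] characterized the existence of such approximations by topological conditions, such as homotopical triviality of the intersections of $C$ with open balls. Corollary 8 gives a convex-analytic criterion: they exist exactly when, for each point, the weak limits of its minimizing sequences in $C$ form a convex set.

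Section 2 collects notation and the results that we quote. Section 3 constructs the selections. Section 4 contains the characterization of (2), two corollaries and examples, the last of which shows that (2) does not imply (3) when $f^*$ is only norm-continuous.

## 2 Notation

Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\theta$ is the null vector. Topological terms, including *lower semicontinuous* (lsc), refer to the norms unless another topology is named. Weak convergence is written $\rightharpoonup$. A *polytope* is the convex hull of a nonempty finite set. The symbols $\mathrm I_A$, $\sigma_A$, $\mathrm N_A$ and $d_A$ denote the indicator function, support function, normal cone and distance function of a set $A$. Inf-convolution is written $\Box$, and $\Gamma_0(X)$ is the class of proper lsc convex functions. Subgradients and normal vectors for objects in $X^*$ are taken in $X$. For standard convex analysis we refer to [20].

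For a proper function $f:X\to\mathbb R\cup\{+\infty\}$ we put

$$e_f(x,x^*):=f(x)+f^*(x^*)-\langle x,x^*\rangle\ge0.$$

Thus $x^*\in\partial_\varepsilon f(x)$ means $e_f(x,x^*)\le\varepsilon$, and $\partial f:=\partial_0f$. We abbreviate $\bar f:=\operatorname{cl}^wf$ and recall that $f^{**}\le\bar f\le f$, the three functions having the same conjugate.

Suppose that $f$ is *epi-pointed*, and set $\Omega:=\operatorname{int}(\operatorname{dom}f^*)$. This interior is the same for the norm and for the Mackey topology $\tau(X^*,X)$, and $f^*$ is Mackey-continuous on it. Hence, for each $x_0^*\in\Omega$, there are a weakly compact convex symmetric set $A\subset X$ and $c\in\mathbb R$ with $f^*\le c$ on $x_0^*+A^\circ$. By conjugation,

$$f^{**}\ge\langle\cdot,x_0^*\rangle+\|\cdot\|_A-c,\tag{4}$$

where $\|\cdot\|_A$ is the gauge of $A$. In particular, $\bar f-x_0^*$ has weakly compact sublevel sets. In a reflexive space, epi-pointedness just means that $\operatorname{dom}f^*$ has an interior point.

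For epi-pointed $f$, the enlargement of [3, Definition 1] takes the following form: $x^*\in\partial^*f(x)$ if $f^*(x^*)\in\mathbb R$ and some net $x_\gamma\rightharpoonup x$ satisfies $e_f(x_\gamma,x^*)\to0$. Equivalently, $\partial^*f=\partial\bar f$. So $(\partial^*f)^{-1}(x^*)$ is weakly closed, and (1), which is [3, Corollary 6], gives

$$x^*\in\Omega,\quad(\partial^*f)^{-1}(x^*)\text{ convex}\quad\Longrightarrow\quad\partial f^*(x^*)=(\partial^*f)^{-1}(x^*).\tag{5}$$

A Banach space has the *point of continuity property* (PCP) if each nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter. Spaces with the Radon–Nikodým property, in particular reflexive spaces, have the PCP. If $X$ has it, so does $X\times\mathbb R$.

We shall use three classical results.

**(A)** (Hartman–Stampacchia [11].) If $P$ is a polytope in a finite-dimensional space $L$ and $F:P\to L^*$ is continuous, then some $z\in P$ satisfies $\langle F(z),y-z\rangle\le0$ for all $y\in P$.

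**(B)** (Troyanski, Asplund; see [7, Chapter VII].) Every reflexive space has an equivalent norm which is locally uniformly rotund and whose square is continuously Fréchet differentiable.

**(C)** (Davis–Figiel–Johnson–Pełczyński [6].) If $A\subset X$ is weakly compact, there are a reflexive space $Z$ and a bounded linear injection $j:Z\to X$ such that the image of the closed unit ball of $Z$ contains $A$.

## 3 Continuous selections through points of continuity

This section builds continuous selections of approximate minimizers. The following example shows the role of the dimension.

**Example 1** Let $S$ be the unit sphere of a nonzero Hilbert space $H$ and $f:=\mathrm I_S$, so that $f^*=\|\cdot\|$. If $\dim H<\infty$, then $(\partial^*f)^{-1}(\theta)=S$ and (2) fails. So does (3), by Brouwer's theorem. If $\dim H=\infty$, then $(\partial^*f)^{-1}(\theta)$ is the unit ball and (2) holds. In this case the ball retracts onto $S$ (Kakutani [13]). Hence the map $x^*\mapsto x^*/\|x^*\|$, defined for $\|x^*\|\ge\varepsilon/2$, extends to a continuous selection of $(\partial_\varepsilon f)^{-1}$.

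In general, the part of the sphere is played by the following set.

**Definition 1** *Let $K$ be a closed convex subset of a Banach space $E$. We denote by $\operatorname{PC}(K)$ the set of points $z\in K$ such that every net in $K$ converging weakly to $z$ converges in norm. Equivalently, $\operatorname{PC}(K)=\{z\in K\mid\omega(z)=0\}$, where*

$$\omega(z):=\inf\{\operatorname{diam}(U\cap K)\mid U\text{ is a weak neighborhood of }z\}.$$

Until the end of the proof of Proposition 3, we fix such a $K$ and a nonempty, bounded, convex, relatively weakly open set $W\subset K$. Let $\mathcal V$ be the family of closed convex symmetric weak neighborhoods of $\theta$ in $E$. We repeatedly use the covering lemma in this form: if a compact set $Q$ is covered by weakly open sets, then for some $V\in\mathcal V$ each set $z+V$, $z\in Q$, lies in one of them.

**Lemma 1** *The function $\omega$ is finite on $W$ and has the following properties:*

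(i) *it is weakly upper semicontinuous;*

(ii) *its restriction to any polytope $P\subset W$ is continuous;*

(iii) *if $z\in W$, $\omega(z)>4\eta>0$ and $F\subset E$ is a finite-dimensional subspace, then each weak neighborhood of $z$ contains a point $w\in W$ with $d_F(w)>\eta$.*

**Proof.** Finiteness and (i) follow from the definition.

(ii) Let $z,w\in P$ and $0<\lambda<1$. The homothety $y\mapsto(1-\lambda)y+\lambda w$ is weakly continuous and maps $K$ into $K$, so

$$\omega((1-\lambda)z+\lambda w)\ge(1-\lambda)\,\omega(z).$$

Since $P$ is a polytope, $(1-\lambda)z+\lambda P$ is a neighborhood of $z$ in $P$. Thus $\omega_{|P}$ is lsc, and (i) gives continuity.

(iii) Suppose that a weak neighborhood $U$ of $z$ contains no such point. For any $\eta'>\eta$, the bounded set $U\cap W$ is then covered by finitely many closed balls of radius $\eta'$. These balls are weakly closed. Removing those which miss $z$ leaves a relative weak neighborhood of $z$ in $K$ of diameter at most $4\eta'$. Hence $\omega(z)\le4\eta$, a contradiction. ■

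Let $\Delta$ be an $n$-simplex, $n\ge0$, with boundary $\operatorname{bd}\Delta$ (empty if $n=0$). Fix a continuous map $\varphi:\operatorname{bd}\Delta\to W\cap\operatorname{PC}(K)$, and let $\mathcal M$ be the set of its continuous extensions $\Delta\to W$. This set is nonempty because $W$ is convex. Two maps are called *$V$-close* if their difference takes its values in $V$.

The next lemma gives a weakly small perturbation which, at each parameter, either has small $\omega$ or lies far from the original map in norm.

**Lemma 2** *For every $\varepsilon>0$ there is $c>0$ with the following property. Given $\psi\in\mathcal M$ and $V\in\mathcal V$, there is $\psi'\in\mathcal M$, $V$-close to $\psi$, such that for all $t\in\Delta$*

$$\omega(\psi'(t))\ge\varepsilon\quad\Longrightarrow\quad d_{\psi(\Delta)}(\psi'(t))\ge c.$$

**Proof.** Let $R>0$ bound the norm on $W$, and set $\eta:=\varepsilon/8$ and $c:=\frac R2(1+R/\eta)^{-n-1}$.

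The set $\{t\mid\omega(\psi(t))\ge\varepsilon\}$ is compact and misses $\operatorname{bd}\Delta$. Choose a continuous $\chi:\Delta\to[0,1]$ which vanishes on $\operatorname{bd}\Delta$ and equals $1$ on an open neighborhood $O$ of that set. By Lemma 1(i) and the covering lemma, after shrinking $V$ we have

$$\omega<\varepsilon\ \text{ on }(\psi(t)+V)\cap W\qquad\text{for }t\in\Delta\setminus O.\tag{6}$$

Interpolating $\psi$ on a fine triangulation gives a piecewise affine map $\xi:\Delta\to W$ which is $\frac12V$-close to $\psi$ and satisfies $\|\xi(t)-\psi(t)\|\le c$ on $\Delta$. Its range lies in a polytope contained in $W$, whose linear span we call $F$. By Lemma 1(ii), $\omega\circ\xi$ is continuous. Refine the triangulation so that $\omega\circ\xi$ oscillates by at most $\varepsilon/4$ on each simplex. By compactness again, there is $V'\in\mathcal V$, $V'\subset\frac12V$, such that

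$$\omega<\varepsilon\ \text{ on }(\xi(t)+V')\cap W\qquad\text{whenever }\omega(\xi(t))\le3\varepsilon/4.\tag{7}$$

Let $t_1,\dots,t_N$ be the vertices of the refined triangulation. Using Lemma 1(iii), choose successively $w_i\in(\xi(t_i)+V')\cap W$ so that, with $F_i:=F+\operatorname{span}\{w_l\mid l<i\}$,

$$d_{F_i}(w_i)>\eta\qquad\text{whenever }\omega(\xi(t_i))>\varepsilon/2.\tag{8}$$

Let $\zeta:\Delta\to W$ be affine on each simplex, with $\zeta(t_i)=w_i$. It is $V'$-close to $\xi$. Therefore $\psi':=\chi\zeta+(1-\chi)\psi$ belongs to $\mathcal M$ and is $V$-close to $\psi$.

Suppose that $\omega(\psi'(t))\ge\varepsilon$. By (6), $t\in O$, so $\psi'(t)=\zeta(t)$. By (7), $\omega(\xi(t))>3\varepsilon/4$. Hence (8) applies at all the vertices $t_{i_0},\dots,t_{i_n}$, with $i_0<\dots<i_n$, of an $n$-simplex containing $t$. Write $\zeta(t)=\sum_k\mu_kw_{i_k}$, where the $\mu_k$ are the barycentric coordinates of $t$, and put

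$$a_k:=d_F(\zeta(t))+R\sum_{l\ge k}\mu_l,\qquad0\le k\le n+1.$$

Since $\sum_{l<k}\mu_lw_{i_l}\in F_{i_k}$, we have $\mu_k\eta\le d_{F_{i_k}}(\mu_kw_{i_k})\le a_{k+1}$. Consequently,

$$a_k=a_{k+1}+R\mu_k\le(1+R/\eta)\,a_{k+1}.$$

As $a_0\ge R$, this gives $d_F(\zeta(t))=a_{n+1}\ge2c$. Every point of $\psi(\Delta)$ is within distance $c$ of $F$, and the conclusion follows. ■

Homotopical density properties of points of continuity were studied by Banakh [1] in connection with weak unit balls, and we claim no priority for the next statement. We prove it in the form needed here, with prescribed boundary values and without separability.

**Proposition 3** *If $E$ has the PCP, then $\varphi$ has a continuous extension $\Delta\to W\cap\operatorname{PC}(K)$.*

**Proof.** *Step 1.* We show that, given $\varepsilon>0$, $\psi_0\in\mathcal M$ and $V\in\mathcal V$, some $\psi\in\mathcal M$ is $V$-close to $\psi_0$ and satisfies $\omega\circ\psi<\varepsilon$.

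Let $c$ be given by Lemma 2. Put $W_0:=W$, obtain $W_{\alpha+1}$ from $W_\alpha$ by deleting all its relatively weakly open subsets of diameter less than $c$, and take intersections at limit ordinals. These sets are relatively weakly closed in $W$. By the PCP they are eventually empty.

Let $\mathcal M_0$ consist of the maps in $\mathcal M$ which are $\lambda V$-close to $\psi_0$ for some $\lambda\in(0,1)$. For $\psi\in\mathcal M_0$, consider the compact set

$$Q(\psi):=\{z\in\psi(\Delta)\mid\omega(z)\ge\varepsilon\}.$$

Let $\beta$ be the least ordinal such that $Q(\psi)\cap W_\beta=\emptyset$ for some $\psi\in\mathcal M_0$. Fix such a $\psi$ and a corresponding $\lambda$. We must show that $\beta=0$. By compactness, $\beta$ is not a limit ordinal, so suppose that $\beta=\alpha+1$.

Each $z\in\psi(\Delta)$ has a weakly open neighborhood $U_z$ such that

$$w\in U_z\cap W_\alpha,\quad\omega(w)\ge\varepsilon\quad\Longrightarrow\quad\|w-z\|<c.\tag{9}$$

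Indeed, if $\omega(z)<\varepsilon$ or $z\notin W_\alpha$, we can choose $U_z$ containing no such $w$. Otherwise $z\in W_\alpha\setminus W_{\alpha+1}$, and we use the definition of $W_{\alpha+1}$.

Choose $V'\in\mathcal V$ with $V'\subset\frac{1-\lambda}2V$ and $\psi(\Delta)+V'\subset\bigcup_zU_z$. Lemma 2, applied to $\psi$ and $V'$, gives a map $\psi'\in\mathcal M_0$ for which every point of $Q(\psi')$ is at distance at least $c$ from $\psi(\Delta)$. By (9), $Q(\psi')\cap W_\alpha=\emptyset$. This contradicts the minimality of $\beta$.

*Step 2.* Start with any $\psi_0\in\mathcal M$ and $V_0:=E$. For $k\ge1$, Step 1 provides $\psi_k\in\mathcal M$, $V_{k-1}$-close to $\psi_{k-1}$, with $\omega\circ\psi_k<1/k$. The covering lemma then provides $V_k\in\mathcal V$, $V_k\subset\frac12V_{k-1}$, such that each set

$$(\psi_k(t)+3V_k)\cap K,\qquad t\in\Delta,$$

is contained in $W$ and has diameter less than $1/k$.

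For $l>k$, the map $\psi_l$ is $2V_k$-close to $\psi_k$, and hence $\|\psi_l(t)-\psi_k(t)\|<1/k$ on $\Delta$. So $(\psi_k)$ converges uniformly to a continuous extension $\psi$ of $\varphi$, with

$$\psi(t)\in(\psi_k(t)+2V_k)\cap K\subset W.$$

Finally, $(\psi(t)+V_k)\cap K$ has diameter less than $1/k$ for all $k$, so $\omega(\psi(t))=0$. ■

We now apply this to epigraphs, using the usual construction over the nerve of a covering.

**Proposition 4** *Let $X$ have the PCP, let $g\in\Gamma_0(X)$, let $T\subset\operatorname{int}(\operatorname{dom}g^*)$ be open, and let $\eta:T\to(0,+\infty)$ be continuous. There is a continuous $u:T\to X$ such that, for every $x^*\in T$,*

$$e_g(u(x^*),x^*)\le\eta(x^*)\quad\text{and}\quad\big(u(x^*),g(u(x^*))\big)\in\operatorname{PC}(\operatorname{epi}g).$$

**Proof.** Put $K:=\operatorname{epi}g$. For $x^*\in T$ and $\delta>0$, the set

$$W(x^*,\delta):=\{(x,r)\in K\mid r+g^*(x^*)-\langle x,x^*\rangle<\delta\}$$

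is nonempty, convex and relatively weakly open in $K$.

Fix $z^*\in T$. Since $g^*$ is continuous on $T$, we have $|g^*|\le b$ on some closed ball of center $z^*$ and radius $2\rho>0$. If $\|x^*-z^*\|\le\rho$ and $(x,r)\in W(x^*,\delta)$, the Fenchel inequality gives

$$\rho\|x\|-b\le r-\langle x,x^*\rangle\le\delta+b.$$

Thus, for fixed $\delta$, these sets are bounded uniformly in such $x^*$. By the continuity of $g^*$ and $\eta$, the point $z^*$ therefore has an open neighborhood $O(z^*)\subset T$ on which

$$W(x^*,\tfrac14\eta(z^*))\subset W(z^*,\tfrac12\eta(z^*))\subset W(x^*,\eta(x^*)).\tag{10}$$

Take a locally finite continuous partition of unity $\lambda=(\lambda_i)_{i\in I}$ on $T$ and points $z_i^*\in T$ with $\{\lambda_i>0\}\subset O(z_i^*)$. Let $\mathcal N$ be its nerve, whose simplices are the nonempty finite sets $\kappa\subset I$ with $\bigcap_{i\in\kappa}\{\lambda_i>0\}\ne\emptyset$. For such $\kappa$, the set

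$$W_\kappa:=\bigcap_{i\in\kappa}W(z_i^*,\tfrac12\eta(z_i^*))$$

is bounded, convex and relatively weakly open. It is nonempty by the first inclusion in (10).

The simplices of the barycentric subdivision of $\mathcal N$ are the chains $\kappa_0\subsetneq\dots\subsetneq\kappa_n$. Assign to such a chain the set $W_{\kappa_0}$, which contains the sets assigned to its faces. By induction on $n$, Proposition 3 yields a map $\Phi:|\mathcal N|\to\operatorname{PC}(K)$ which is continuous on each of these simplices and sends it into its assigned set.

Locally, $\lambda$ takes its values in a finite subcomplex, so $(u,r):=\Phi\circ\lambda$ is continuous. Given $x^*\in T$, the point $\lambda(x^*)$ lies in the simplex of a chain of subsets of $\{i\mid\lambda_i(x^*)>0\}$. The second inclusion in (10) then gives $(u(x^*),r(x^*))\in W(x^*,\eta(x^*))$, which proves the first assertion.

For the second, note that $(x,r)\in\operatorname{PC}(K)$ implies $(x,g(x))\in\operatorname{PC}(K)$, because translation by $(\theta,r-g(x))$ maps $K$ into itself. ■

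The section closes with the parametric variational principle, which is also the main step towards Theorem 6. Its hypothesis does not make $\bar f$ convex, so we apply Proposition 4 to a Moreau envelope of $f^{**}$.

**Theorem 5** *Let $X$ be reflexive and let $f$ be proper, lsc and epi-pointed. Assume that $(\partial^*f)^{-1}(x^*)$ is convex for every $x^*\in\Omega$. Let $T\subset\Omega$ be open and $\varepsilon:T\to(0,+\infty)$ continuous. Then there are continuous maps $s:T\to X$ and $v:T\to\Omega$ such that, for every $x^*\in T$,*

$$v(x^*)\in\partial f(s(x^*)),\qquad\|v(x^*)-x^*\|\le\varepsilon(x^*),\qquad x^*\in\partial_{\varepsilon(x^*)}f(s(x^*)).$$

**Proof.** Let $|\cdot|$ denote a norm as in (B), and also its dual norm. Put

$$q:=\tfrac12|\cdot|^2,\qquad J:=\nabla q,\qquad h:=f^{**},\qquad g:=h\,\Box\,q.$$

The function $g$ is convex, finite and continuous, and $g^*=f^*+q^*$. For each $u\in X$, the function $h+q(u-\cdot)$ has a unique minimizer $p(u)$, and

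$$J(u-p(u))\in\partial h(p(u)).\tag{11}$$

The map $p$ is continuous. Indeed, if $u_k\to u$, then $(p(u_k))$ is a bounded minimizing sequence of $h+q(u-\cdot)$, so it converges weakly to $p(u)$. Both summands being weakly lsc, we get $|u-p(u_k)|\to|u-p(u)|$. Local uniform rotundity gives norm convergence.

Next, suppose that $x_k^*\to x^*$ and $e_q(w_k,x_k^*)\to0$. From $e_q(w_k,x_k^*)\ge\frac12(|w_k|-|x_k^*|)^2$ we obtain $|w_k|\to|x^*|$, and then $\langle w_k,x^*\rangle\to|x^*|^2$. By local uniform rotundity, $w_k\to J^{-1}x^*$, and so $Jw_k\to x^*$.

Let $\rho(x^*):=\min\{\varepsilon(x^*),d_{X^*\setminus\Omega}(x^*)\}$, where $d_\emptyset=+\infty$. By the preceding paragraph, each point of $T$ has a neighborhood on which the implication

$$e_q(w,x^*)\le\eta(x^*)\quad\Longrightarrow\quad\|Jw-x^*\|<\rho(x^*)\tag{12}$$

holds for all $w\in X$ with a positive constant $\eta$. A partition of unity gives a continuous function $\eta$, with $0<\eta\le\varepsilon$, for which (12) holds throughout $T$.

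Apply Proposition 4 to $g$ and $\eta$. With the resulting map $u$, define the continuous maps

$$s:=p\circ u,\qquad w:=u-s,\qquad v:=J\circ w.$$

Fix $x^*\in T$ and omit it from the notation for these maps. We have

$$e_h(s,x^*)+e_q(w,x^*)=e_g(u,x^*)\le\eta(x^*).\tag{13}$$

By (12), $v\in\Omega$ and $\|v-x^*\|\le\varepsilon(x^*)$. By (11) and (5), $s\in\partial f^*(v)=(\partial^*f)^{-1}(v)$. Hence there is a net $x_\gamma\rightharpoonup s$ in $\operatorname{dom}f$ with

$$f(x_\gamma)\to\langle s,v\rangle-f^*(v)=h(s).$$

The points $(x_\gamma+w,\ f(x_\gamma)+q(w))$ belong to $\operatorname{epi}g$ and converge weakly to $(u,g(u))\in\operatorname{PC}(\operatorname{epi}g)$. Thus $x_\gamma\to s$ in norm. Since $f$ is lsc and $h\le f$, it follows that $f(s)=h(s)$. Now (11) gives $v\in\partial f(s)$, and (13) gives $e_f(s,x^*)\le\varepsilon(x^*)$. ■

## 4 The formula without convex hull

We can now answer the question raised in the introduction. The equivalence of (i)–(iii) below is essentially known from [4]. We include its short proof, part of which is also needed to pass from (v) to (iii).

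**Theorem 6** *Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and epi-pointed, and put $\Omega:=\operatorname{int}(\operatorname{dom}f^*)$. The following statements are equivalent:*

(i) $\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+(\partial^*f)^{-1}(x^*)$ *for every* $x^*\in X^*$;

(ii) $(\partial^*f)^{-1}(x^*)$ *is convex for every* $x^*\in\Omega$;

(iii) $f^{**}=(\operatorname{cl}^wf)\,\Box\,\sigma_{\operatorname{dom}f^*}$;

(iv) *for every $\varepsilon>0$, $(\partial_\varepsilon f)^{-1}$ has a norm-to-norm continuous selection on $\Omega$;*

(v) *for every $\varepsilon>0$ and every polytope $P\subset\Omega$, $(\partial_\varepsilon f)^{-1}$ has a selection on $P$ which is continuous into the weak topology of $X$.*

**Proof.** Write $D:=\operatorname{dom}f^*$. The implication (i)$\Rightarrow$(ii) holds because the normal cone is $\{\theta\}$ at interior points, and (iv)$\Rightarrow$(v) is clear.

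*Each of* (ii) *and* (v) *implies* (iii). The Fenchel inequality gives $f^{**}\le\bar f\,\Box\,\sigma_D$. For the reverse inequality, fix $x\in\operatorname{dom}f^{**}$, $\varepsilon>0$ and a polytope $P\subset\Omega$. We claim that there are $z^*\in P$ and $m\in X$ with

$$e_{\bar f}(m,z^*)\le\varepsilon\quad\text{and}\quad x-m\in\mathrm N_P(z^*).\tag{14}$$

Under (ii), let $z^*$ minimize $f^*-\langle x,\cdot\rangle$ on $P$. The sum rule for the Mackey topology gives $x\in\partial f^*(z^*)+\mathrm N_P(z^*)$, and (5) yields (14). Under (v), let $s$ be a selection on $P$. Apply (A) to the map sending $y^*\in P$ to the restriction of $x-s(y^*)$ to $\operatorname{span}P$. This gives $z^*$, and we take $m:=s(z^*)$.

From (14) we obtain, for every $y^*\in P$,

$$\bar f(m)+\langle x-m,y^*\rangle\le\langle x,z^*\rangle-f^*(z^*)+\varepsilon\le f^{**}(x)+\varepsilon.\tag{15}$$

Hence the sets

$$\{m\in X\mid\bar f(m)+\langle x-m,y^*\rangle\le f^{**}(x)+\varepsilon\},\qquad y^*\in\Omega,\ \varepsilon>0,$$

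have the finite intersection property. They are weakly compact by (4), so they have a common point $m$. Since $\sigma_\Omega=\sigma_D$, this point satisfies $\bar f(m)+\sigma_D(x-m)\le f^{**}(x)$.

(iii)$\Rightarrow$(i). The inclusion "$\supset$" is contained in (1). Let $x\in\partial f^*(x^*)$. By (4), the function $\bar f+\sigma_D(x-\cdot)$ has weakly compact sublevel sets. It therefore attains its infimum, which is $f^{**}(x)=\langle x,x^*\rangle-f^*(x^*)$, at some $m$. This means that

$$e_{\bar f}(m,x^*)+\big[\sigma_D(x-m)-\langle x-m,x^*\rangle\big]=0.$$

Both terms are nonnegative, so $m\in(\partial^*f)^{-1}(x^*)$ and $x-m\in\mathrm N_D(x^*)$.

(iii)$\Rightarrow$(iv). We reduce to the reflexive case. Take $x_0^*$, $A$ and $c$ as in (4), and $j:Z\to X$ as in (C). By (4), the domains of $f$ and $\bar f$ lie in $j(Z)$. Thus $g:=f\circ j$ is proper and lsc, $g^*\circ j^*=f^*$, and

$$g(z)\ge\langle z,j^*x_0^*\rangle+\|z\|_Z-c\qquad\text{for all }z\in Z.\tag{16}$$

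Hence $j^*x_0^*\in\Omega_g:=\operatorname{int}(\operatorname{dom}g^*)$, and $g$ is epi-pointed. Every point of $\Omega$ has the form $(1-\lambda)x_0^*+\lambda y^*$ with $y^*\in D$ and $0\le\lambda<1$, so $j^*(\Omega)\subset\Omega_g$.

Since $j$ is injective and $Z$ is reflexive, $j^*(X^*)$ is dense in $Z^*$. The suprema defining $g^{**}$ and $\sigma_{\operatorname{dom}g^*}$ may be restricted to $\Omega_g$, where $g^*$ is continuous. Therefore

$$g^{**}=f^{**}\circ j,\qquad\sigma_{\operatorname{dom}g^*}=\sigma_D\circ j.$$

We also have $\operatorname{cl}^wg=\bar f\circ j$. The inequality "$\ge$" follows from the weak continuity of $j$. Conversely, if $\bar f(jz)$ is finite, take a net with $jz_\gamma\rightharpoonup jz$ and $g(z_\gamma)\to\bar f(jz)$. By (16), $(z_\gamma)$ is eventually bounded, so the density of $j^*(X^*)$ gives $z_\gamma\rightharpoonup z$. This proves "$\le$".

Since $\operatorname{dom}\bar f\subset j(Z)$, these identities show that $g$ satisfies (iii). By the implications already proved, it satisfies (ii). Theorem 5 provides a continuous selection $s:\Omega_g\to Z$ of $(\partial_\varepsilon g)^{-1}$. As $e_f(jz,x^*)=e_g(z,j^*x^*)$, the map $j\circ s\circ j^*$ is the selection required in (iv). ■

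The normal cone cannot be dropped from (i). For instance, let $f(a):=\sqrt a$ for $a\ge0$ and $f(a):=+\infty$ otherwise, as in [3, Example 3(b)]. Then $s\equiv0$ verifies (iv), while $\partial f^*(0)=\mathbb R_+$ and $(\partial^*f)^{-1}(0)=\{0\}$.

If $f^*$ is finite everywhere, (iii) says that $\operatorname{cl}^wf$ is convex. In that case the PCP can replace epi-pointedness.

**Corollary 7** *Let $X$ have the PCP, and let $f$ be proper and lsc with $\operatorname{dom}f^*=X^*$. Then $\operatorname{cl}^wf$ is convex if and only if $(\partial_\varepsilon f)^{-1}$ has a continuous selection on $X^*$ for every $\varepsilon>0$.*

*In particular, a nonempty closed bounded set $S\subset X$ has convex weak closure if and only if, for every $\varepsilon>0$, there is a continuous $s:X^*\to S$ with*

$$\langle s(x^*),x^*\rangle\ge\sigma_S(x^*)-\varepsilon\qquad\text{for all }x^*\in X^*.$$

**Proof.** If $\bar f$ is convex, apply Proposition 4 to $g:=\bar f$ with $\eta\equiv\varepsilon$. The set $\operatorname{epi}f$ is closed and weakly dense in $\operatorname{epi}g$, so it contains $\operatorname{PC}(\operatorname{epi}g)$. Thus $f\circ u=g\circ u$, and $u$ is the desired selection.

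Conversely, the derivation of (15) from a selection did not use epi-pointedness. Fix $x\in\operatorname{dom}f^{**}$, $\varepsilon>0$ and $y_1^*,\dots,y_k^*\in X^*$, and apply (15) to $P:=\operatorname{co}\{\pm ty_1^*,\dots,\pm ty_k^*\}$ with $t>0$. Since $\theta\in P$ and $\bar f\ge-f^*(\theta)$, we obtain a point $m$ with

$$\bar f(m)\le f^{**}(x)+\varepsilon,\qquad t\max_i|\langle x-m,y_i^*\rangle|\le f^{**}(x)+f^*(\theta)+\varepsilon.$$

Taking $t$ large, we see that the first inequality is satisfied by some point of every weak neighborhood of $x$. Hence $\bar f(x)\le f^{**}(x)+\varepsilon$, and so $\bar f=f^{**}$. The last assertion is the case $f=\mathrm I_S$. ■

We turn to distance functions. For a nonempty closed subset $C$ of a Hilbert space $H$, put

$$\Pi_C(x):=\{z\in H\mid\exists\,(z_k)\subset C,\ z_k\rightharpoonup z,\ \|x-z_k\|\to d_C(x)\}.$$

**Corollary 8** *The set $\Pi_C(x)$ is convex for every $x\in H$ if and only if, for every $\varepsilon>0$, there is a continuous $s:H\to C$ with*

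$$\|x-s(x)\|\le(1+\varepsilon)\,d_C(x)\qquad\text{for all }x\in H.\tag{17}$$

*In that case $C$ is a retract of $H$. These conclusions hold, in particular, if $C$ lies on a sphere and has convex weak closure.*

**Proof.** Let $f:=\frac12\|\cdot\|^2+\mathrm I_C$. By [3, Example 4 and its proof], $f^*=\frac12(\|\cdot\|^2-d_C^2)$ and $(\partial^*f)^{-1}=\Pi_C$. Thus

$$e_f(z,x)=\tfrac12\big(\|x-z\|^2-d_C^2(x)\big)\qquad\text{for }z\in C.$$

If $\Pi_C$ has convex values, apply Theorem 5 on $T:=H\setminus C$ with the tolerance $\varepsilon d_C^2$. This gives (17) on $T$. Setting $s(x):=x$ on $C$ yields a map which, by (17), is also continuous at the points of $C$. It is a retraction onto $C$.

Conversely, $d_C$ is bounded on polytopes, so the maps in (17) give statement (v) of Theorem 6, and hence (ii).

For the last assertion, translate the center of the sphere to $\theta$. Then $\bar f$ is a constant plus the indicator function of the weak closure of $C$, so Theorem 6(iii) holds. ■

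We finish with two applications and a counterexample.

**Example 2** Let $G\subset\mathbb R^d$ be a bounded Lipschitz domain and $1<p<\infty$. Let $F:\mathbb R^d\to\mathbb R$ be continuous, with $a|\xi|^p-b\le F(\xi)\le b(1+|\xi|^p)$ for some $a,b>0$. On $X:=W_0^{1,p}(G)$ consider

$$f(u):=\int_G\big(F(\nabla u)+|u|^p\big)\,dx.$$

For every $\varepsilon>0$ there are norm-continuous maps $s:X^*\to X$ and $v:X^*\to X^*$ such that, for each load $\ell\in X^*$, we have $\|v(\ell)-\ell\|\le\varepsilon$ and $s(\ell)$ is an exact minimizer of $f-v(\ell)$. The perturbation of the load cannot be avoided in general: for $d=1$, $p=4$ and $F(\xi)=(\xi^2-1)^2$, the function $f$ has no minimizer.

**Proof.** The function $f$ is continuous and $\operatorname{dom}f^*=X^*$. By the scalar relaxation theorem [5, Chapter 9],

$$\bar f(u)=\int_G\big(F^{**}(\nabla u)+|u|^p\big)\,dx,$$

which is convex. So Theorem 5 applies. In the special case, $\inf f=\bar f(\theta)=0$, while $f(u)=0$ would require both $u=0$ and $|u'|=1$ almost everywhere. ■

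**Example 3** Let $G\subset\mathbb R^d$ be nonempty, bounded, open and convex. The set

$$C:=\{u\in H_0^1(G)\mid|\nabla u|=1\text{ almost everywhere}\}$$

is a retract of $H_0^1(G)$, and hence is contractible in the norm topology.

**Proof.** The set $C$ is closed and lies on a sphere for the norm $\|\nabla u\|_{L^2}$. It is contained in the closed convex set $K$ of $1$-Lipschitz functions vanishing on $\operatorname{bd}G$. Given $u\in K$ and a finite $\delta$-net $A$ of $G$, put

$$u_\delta(x):=\min\Big\{d_{\operatorname{bd}G}(x),\ \min_{y\in A}\big(u(y)+|x-y|\big)\Big\}.$$

Then $u_\delta\in C$ and $u\le u_\delta\le u+2\delta$, so $u_\delta\rightharpoonup u$ as $\delta\to0$. Thus the weak closure of $C$ is $K$, and Corollary 8 applies. ■

**Example 4** Let $K\subset X$ be a nonempty separable closed bounded convex set whose nonempty relatively weakly open subsets all have diameter greater than some $\delta>0$. The unit balls of $c_0$ and $L^1[0,1]$ are such sets. Then $K$ has a closed, weakly dense subset $S$ such that $f:=\mathrm I_S$ satisfies (2) and $f^*$ is Lipschitz, but $(\partial_\varepsilon f)^{-1}$ has no continuous selection on $X^*$ for any $\varepsilon>0$. Consequently, Mackey continuity cannot be replaced by norm continuity in Theorem 6, and the PCP cannot simply be omitted from Corollary 7.

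**Proof.** After a translation, choose $\ell\in X^*$ with $\inf_K\ell<0<\sup_K\ell$. Let $(x_n)_{n\ge1}$ be dense in $K$, and define

$$\phi(x):=\sum_{n\ge1}2^{-n}\max\{0,\ \delta/4-\|x-x_n\|\},\qquad S:=\{x\in K\mid|\ell(x)|\ge\phi(x)\}.$$

The function $\phi$ is continuous and positive on $K$. Hence $S$ is closed and misses $\ker\ell$.

By convexity, every nonempty relatively weakly open subset of $K$ contains another one, say $U$, on which $|\ell|>a$ for some $a>0$. Choose $N$ with $2^{-N}\delta/4<a$. The closed balls of radius $\delta/4$ about $x_1,\dots,x_N$ do not cover $U$. Otherwise the argument of Lemma 1(iii) would produce a nonempty relatively weakly open set of diameter at most $\delta$. At an uncovered point of $U$ we have $\phi<a$, so $U$ meets $S$.

Thus $S$ is weakly dense in $K$, so that $\bar f=\mathrm I_K$ and $f^*=\sigma_K$. Since $\operatorname{dom}f^*=X^*$, the definition in [3] again gives $\partial^*f=\partial\bar f$, and (2) follows.

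If $s$ were a continuous selection of $(\partial_\varepsilon f)^{-1}$, then $\ell(s(t\ell))$ would be positive for large positive $t$ and negative for large negative $t$. It would therefore vanish for some $t$, which is impossible. ■
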